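\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cH}{\mathcal H}
\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}
\newcommand{\cL}{\mathcal L}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}

\title{Lifting the Restricted Isometry Property to Fusion Frames}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Suppose that a unit norm family has Bessel bound $B$ and that its subsets of size about $s\log(2B/\epsilon)$ are $\epsilon$-Riesz sequences. We prove that it splits into $O(sB/\epsilon^2)$ blocks, any $s$ of which together form an $O(\epsilon)$-Riesz sequence. Here $\epsilon$ is below an absolute constant, and nothing depends on the dimension. For tight frames of redundancy $B\ge2$ and for $s\ge2$, the blocks span nearly tight, nearly orthogonal fusion frames whose subspace dimension has the optimal order. For general Bessel families, the factor $\log B$ in the hypothesis is necessary.
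\end{abstract}

\maketitle

\section{Introduction}

A fusion frame records a signal through its projections onto a family of subspaces, which makes it a natural model for distributed processing \cite{CK,CKL}. One would like the subspaces to be large, the fusion frame to be nearly tight, and any $s$ of the subspaces to behave like an orthogonal direct sum. The last requirement is the {\it block restricted isometry property}, which guarantees stable recovery of block sparse signals \cite{EM}.

Bodmann, Cahill and Casazza \cite{BCC} obtained such fusion frames by partitioning a tight frame which has the ordinary {\it restricted isometry property (RIP)}. If any $t$ frame vectors are nearly orthonormal and the blocks have $r$ elements, their argument controls $s$ blocks at a time as long as $sr\le t$. It applies to every partition, but it never produces a nearly orthonormal set larger than those which were assumed to exist.

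We will see that a well chosen partition does far better. Let a unit norm family have Bessel bound $B$ and restricted isometry constants $\delta_t$. For every $K$ we find a partition into $K$ blocks such that, for all $s\le K$ at once, every union of $s$ blocks has Riesz bounds within
\[
 C\left(\delta_t+\sqrt{\frac{sB}{K}}+\frac{sB}{K}\right)
 \quad\mbox{of one, where } t=s\lceil 2+\log(K/s)\rceil .
\]
The constant $C$ is absolute. For a tight frame of $M$ vectors in dimension $N$ we have $sB/K=sr/N$, where $r=M/K$. So the RIP for sets of size about $s\log(2M/N)$ already allows $sr$ to be proportional to $N$. When $M\ge2N$ and $s\ge2$, no partition has error below a constant multiple of $\delta_s+\sqrt{sr/N}$. If the RIP is known only for sets of size $\beta s$, with $\beta\ge2$, then at a fixed accuracy $O(sB^{1+1/(\beta-1)})$ blocks suffice. We give Bessel families which require $csB^{1+c/\beta}$ blocks, where $c>0$ depends on the accuracy.

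The closest earlier results concern one block at a time. Using the solution of the Kadison--Singer problem by Marcus, Spielman and Srivastava \cite{MSS}, Bownik, Casazza, Marcus and Speegle \cite{BCMS} split any unit norm Bessel family into $O(B/\epsilon^4)$ sequences which are $\epsilon$-Riesz. Ravichandran and Srivastava \cite{RS} found the optimal order for the related paving problem. These theorems give no bound on the angles between different blocks. Random selection, as studied by Bourgain and Tzafriri \cite{BT} and Tropp \cite{T1,T2}, does apply to unions of blocks, and Bodmann \cite{B} treated random subspaces. However, random partitions need hypotheses which depend on the dimension. In an orthogonal sum of sufficiently many copies of one redundant frame, a random block is likely to contain an entire copy. Our theorem implies the Kadison--Singer theorem, and its proof uses neither that theorem nor interlacing polynomials. It is an existence proof, and we do not give an efficient algorithm.

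After fixing notation, we estimate the probability that a random subfamily remains well conditioned while its members are resampled at arbitrary rates. We then prove a selection theorem for convex sets which turns such estimates into a partition. The main result is Theorem \ref{main}. We apply it to nearly equi-isoclinic fusion frames and to the replacement of blocks by orthonormal sets, and we close with the examples.

\section{Frames, Fusion Frames and Restricted Isometry Constants}

We begin with the definitions and two elementary estimates. The letters $C,c$ denote positive absolute constants which may change from line to line, and $\cH_N$ is a real or complex Hilbert space of dimension $N$.

Let $\{\varphi_i\}_{i\in I}$ be a finite or countable family of unit vectors with synthesis operator $\Phi x=\sum_ix_i\varphi_i$. It has {\it Bessel bound} $B$ if $\|\Phi\|^2\le B$. A family of $M$ unit vectors in $\cH_N$ is a {\it tight frame} if $\Phi\Phi^*=(M/N)\Id$. We write
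\[ A=\Phi^*\Phi-\Id. \]
This matrix has zero diagonal and $\|A\|\le B$. For $S\subset I$, the coordinate projection onto $\ell_2(S)$ is $P_S$.

\begin{definition}
Put $\delta(S)=\|P_SAP_S\|$. The {\em restricted isometry constants} of the family are $\delta_t=\sup_{|S|\le t}\delta(S)$. The {\em block constants} of a partition $\{I_j\}_{j=1}^K$ of $I$, in which empty blocks are allowed, are
\[ \Delta_s=\max_{|J|\le s}\ \delta\Big(\bigcup_{j\in J}I_j\Big). \]
\end{definition}

Thus $\delta(S)$ is the least $\delta$ with $\big|\|\Phi x\|^2-\|x\|^2\big|\le\delta\|x\|^2$ on $\ell_2(S)$. A family is an {\it $\epsilon$-Riesz sequence} if it has Riesz bounds $(1+\epsilon)^{-1}$ and $1+\epsilon$. This holds for $\{\varphi_i\}_{i\in S}$ when $\delta(S)\le\epsilon/(1+\epsilon)$. The constant $\delta_2=\sup_{i\ne j}|\langle\varphi_i,\varphi_j\rangle|$ is the {\it coherence}.

\begin{definition}[\cite{BCC}]
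Let $\{W_j\}_{j=1}^K$ be subspaces of equal dimension with orthogonal projections $\Pi_j$. They form an {\em $\epsilon$-nearly tight fusion frame} if, for some $\alpha>0$,
\[ \frac{\alpha}{1+\epsilon}\,\Id\le\sum_j\Pi_j\le(1+\epsilon)\alpha\,\Id. \]
They are {\em $\epsilon$-nearly orthogonal} if $\|\Pi_j\Pi_k\|<\epsilon$ for $j\ne k$. They are {\em $\epsilon$-nearly equi-isoclinic} with parameter $\alpha\ge0$ if $\|\Pi_j\Pi_k\Pi_j-\alpha\Pi_j\|\le\epsilon^2$ for $j\ne k$.
\end{definition}

\begin{lemma}\label{growth}
If $2\le t\le u$, then $\delta_u\le\frac{u-1}{t-1}\delta_t$.
\end{lemma}

\begin{proof}
Let $x$ be a unit vector whose support has $v$ elements, where $t\le v\le u$. Let $T$ be a uniformly chosen $t$-element subset of the support. Since $A$ has zero diagonal,
\[ \frac{t(t-1)}{v(v-1)}|\langle Ax,x\rangle|=|\EE\langle AP_Tx,P_Tx\rangle|\le\delta_t\,\EE\|P_Tx\|^2=\frac tv\,\delta_t.\qedhere \]
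\end{proof}

The next proposition records what no partition can beat.

\begin{proposition}\label{welch}
For $M$ unit vectors in $\cH_N$, every partition into $K\ge2$ blocks satisfies
\[ \Delta_s\ge\delta_s\quad\mbox{and}\quad\Delta_s^2\ge\frac{s-1}{K-1}\Big(\frac MN-1\Big),\qquad 1\le s\le K. \]
\end{proposition}

\begin{proof}
Any $s$ indices lie in at most $s$ blocks, which gives the first bound. For the second, let $S$ be the union of $s$ uniformly chosen distinct blocks. Since $\Phi^*\Phi$ has trace $M$ and rank at most $N$, we have $\|A\|_{HS}^2\ge M^2/N-M$. Hence
\[ \frac{s(s-1)}{K(K-1)}\Big(\frac{M^2}N-M\Big)\le\EE\|P_SAP_S\|_{HS}^2\le\Delta_s^2\,\EE|S|=\Delta_s^2\,\frac{sM}K.\qedhere \]
\end{proof}

\section{Riesz Bounds of Random Subfamilies}

In high dimensions a random subfamily may be badly conditioned with probability close to one. This section shows that the chance of avoiding this still has a very small exponential cost, even if the subfamily changes with time. Throughout the section $I$ is finite.

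\begin{definition}
Let $(m_i)_{i\in I}$ be positive integers, called {\em rates}, and let $m=\sum_im_i$. Given independent samples $\omega_{i,k}$, for $i\in I$ and $1\le k\le m_i$, their {\em resampling path} is
\[ \omega(z)=\big(\omega_{i,\lceil m_iz\rceil}\big)_{i\in I},\qquad 0<z\le1. \]
\end{definition}

Fix an integer $t\ge1$ and a number $\Lambda\ge2$. For $p>0$ let
\[ \lambda=\lambda(p)=2\big(\delta_t+\sqrt{\Lambda pB}+\Lambda pB\big). \]
Then $\lambda(kp)\le k\lambda(p)$ for $k\ge1$, and
\begin{equation}\label{lam}
 pB\le\lambda/4,\qquad pB(1+\lambda)\le\lambda^2/2.
\end{equation}

\begin{theorem}\label{survival}
Let $Q\ge2$ be an integer with $\Lambda^t\ge(Q/p)^3$. Take a resampling path with arbitrary rates whose samples lie in $\{0,1\}$ and have means at most $p$. Let $S(z)\subset I$ be its support at time $z$. Then
\[ \PP\big(\delta(S(z))\le C\lambda\mbox{ for all }z\big)\ge\exp(-CQ^{-1/2}m). \]
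\end{theorem}

The proof rests on four lemmas. A {\it $p$-random subset} of $V$ contains each element of $V$ independently with probability $p$. The first lemma says that few eigenvalues are large. It uses the Walsh expansion of a random operator, a device known in physics as the augmented space \cite{Mo}.

\begin{lemma}\label{outliers}
Let $p\le1/2$ and let $S$ be a $p$-random subset of $V\subset I$. Let $\nu(S)$ be the number of eigenvalues of $P_SAP_S$ of modulus at least $\lambda$. Then $\EE\nu(S)\le\Lambda^{-t}|V|$.
\end{lemma}

\begin{proof}
Let $\xi_i$ be the indicator of the event $i\in S$, and put
\[ \chi_T=\prod_{i\in T}\frac{\xi_i-p}{\sqrt{p(1-p)}},\qquad T\subset V. \]
Let $\cL$ be the space of functions $S\mapsto f(S)\in\ell_2(S)$, with squared norm $\EE\|f(S)\|^2$. It has the orthonormal basis
\[ f_{i,T}=p^{-1/2}\xi_i\chi_Te_i=\sqrt p\,\chi_Te_i+\sqrt{1-p}\,\chi_{T\cup\{i\}}e_i,\qquad i\in V\setminus T. \]
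Let $\cL_k$ be the span of the basis vectors with $|T|=k$. Each $f\in\cL_k$ has the form
\[ f=\sqrt p\sum_{|T|=k}\chi_Tx_T+\sqrt{1-p}\sum_{|U|=k+1}\chi_Uy_U, \]
where $x_T\in\ell_2(V\setminus T)$, $y_U\in\ell_2(U)$ and $\sum\|x_T\|^2=\sum\|y_U\|^2=\|f\|^2$.

Let $X$ be multiplication by $P_SAP_S$ on $\cL$, so that $\langle Xf,g\rangle=\EE\langle Af,g\rangle$. The $\chi_T$ are orthonormal, so $X$ maps $\cL_k$ into $\cL_{k-1}\oplus\cL_k\oplus\cL_{k+1}$. For $k\le t-1$, the displayed form shows that the blocks of $X$ from $\cL_k$ to $\cL_k$ and from $\cL_k$ to $\cL_{k+1}$ have norms at most
\[ a=pB+\delta_t\qquad\mbox{and}\qquad b=\sqrt{pB(1+\delta_t)}, \]
respectively. For the second bound we used that, if $|U|\le t$, $y\in\ell_2(U)$ and $x\in\ell_2(V\setminus U)$, then
\[ |\langle Ay,x\rangle|=|\langle\Phi y,\Phi x\rangle|\le\sqrt{B(1+\delta_t)}\,\|y\|\|x\|. \]

Let $\Pi$ be the spectral projection of $X$ for the eigenvalues of modulus at least $\lambda$. Let $r_k\le1$ be the norm of its restriction to $\cL_k$, and let $r_{-1}=0$. From $\lambda\|\Pi f\|\le\|\Pi Xf\|$ we obtain
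\[ \lambda r_k\le ar_k+b(r_{k-1}+r_{k+1}),\qquad 0\le k\le t-1. \]
With $\eta=\sqrt{\Lambda pB}$ we have $\lambda-a\ge\delta_t+2\eta+\eta^2\ge2\eta\sqrt{1+\delta_t}=2\sqrt\Lambda\,b$. Therefore $\max_{j\le k}r_j\le\Lambda^{-1/2}\max_{j\le k+1}r_j$ for $k\le t-1$, and so $r_0^2\le\Lambda^{-t}$. Finally, $\Pi$ is multiplication by the corresponding spectral projection of $P_SAP_S$, whence
\[ \EE\nu(S)=p\sum_{i\in V}\|\Pi f_{i,\emptyset}\|^2\le\Lambda^{-t}|V|.\qedhere \]
\end{proof}

Next we remove large eigenvalues by deleting vectors. The argument adapts the barrier method of Batson, Spielman and Srivastava \cite{BSS}, in the random form of Srivastava and Vershynin \cite{SV}, so that the small eigenvalues cost nothing. For $Y\ge0$, let $\tau(Y)$ be the sum of those eigenvalues of $Y$ which exceed one.

\begin{lemma}\label{barrier}
Let $v_1,\ldots,v_n$ be independent, finitely valued random vectors and let $Y=\sum_iv_iv_i^*$. If $\EE Y\le\Id$, there is a set $R$, depending on the outcome, such that
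\[ \Big\|\sum_{i\notin R}v_iv_i^*\Big\|\le28\qquad\mbox{and}\qquad\EE|R|\le17\,\EE\tau(Y). \]
\end{lemma}

\begin{proof}
We may use additional randomness, since at the end $R$ can be replaced by a smallest set satisfying the norm bound.

Call $v_i$ {\it long} if $\|v_i\|^2>2$. Let $\Pi_Y$ be the spectral projection of $Y$ for $(1,\infty)$. Since $v_iv_i^*\le Y$, we have $\|(\Id-\Pi_Y)v_i\|\le1$. So a long vector has $\|\Pi_Yv_i\|^2>1$, and there are at most $\sum_i\|\Pi_Yv_i\|^2=\tau(Y)$ long vectors.

Put the indices in uniformly random order and inspect the first $\lceil n/2\rceil$ vectors in turn. We keep a number $u$ and the sum $H$ of the matrices $vv^*$ accepted so far, with $\|H\|<u$. Initially $H=0$ and $u=6$, and each step increases $u$ by $h=8/n$. Thus $u\le14$ throughout. Define
\[ \Psi_u(H)=\sum_l\log^+\frac1{u-\mu_l}, \]
where $\mu_l$ are the eigenvalues of $H$. This is nonnegative, increasing in $H$, and initially zero.

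At a given step let $\Pi$ be the spectral projection of $H$ for $(1,\infty)$, and put $Z=\Pi((u+h)\Id-H)^{-1}$. The next vector $v$ is {\it refused} if $\langle Zv,v\rangle>1/4$. It is accepted if it is neither refused nor long. Let $H'$ be the new sum.

Moving the barrier reduces the term of an eigenvalue with $u+h-\mu_l\le1$ by at least $h/(u+h-\mu_l)$. Every other eigenvalue above one contributes at most one to $\tr Z$. Since $H\le Y$, we have $\rank\Pi\le\tau(Y)$. Hence
\begin{equation}\label{shift}
 \Psi_{u+h}(H)-\Psi_u(H)\le-h\tr Z+h\tau(Y).
\end{equation}
If $v$ is accepted, write $v'=\Pi v$ and $v''=v-v'$. Then
\[ H'\le\big(\Pi H+2v'v'^*\big)\oplus\big((\Id-\Pi)H+2v''v''^*\big). \]
The second summand has norm at most $5$, so it contributes nothing to $\Psi_{u+h}$. The first has norm less than $u+h$, because $2\langle Zv,v\rangle\le1/2$. Its ordered eigenvalues dominate those of $\Pi H$, and increments of $\log^+$ are at most those of $\log$. The determinant formula for a rank one update therefore gives
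\[ \Psi_{u+h}(H')-\Psi_{u+h}(H)\le-\log(1-2\langle Zv,v\rangle)\le4\langle Zv,v\rangle. \]
Together with \eqref{shift}, this shows that in all cases
\[ \Psi_{u+h}(H')-\Psi_u(H)+\mathbf 1_{\{v\text{ is refused}\}}\le4\langle Zv,v\rangle-h\tr Z+h\tau(Y). \]
The next index is uniform among at least $n/2$ indices. So, given the past, $4\langle Zv,v\rangle$ has mean at most $(8/n)\tr Z=h\tr Z$. Summing over the steps, we see that the expected number of refusals is at most $8\,\EE\tau(Y)$.

Treat the other $\lfloor n/2\rfloor$ vectors by a separate run of this procedure in the reversed order. Let $R$ consist of the long vectors and the vectors refused in either run.
\end{proof}

\begin{lemma}\label{delete}
Let $p\le1/2$ and let $S$ be a $p$-random subset of $V\subset I$. There is a set $R$, depending on $S$, such that
\[ \delta(S\setminus R)\le90\lambda\qquad\mbox{and}\qquad\EE|R|\le34p^{-3}\Lambda^{-t}|V|. \]
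\end{lemma}

\begin{proof}
Fix $\sigma\subset V$ and put $\sigma'=V\setminus\sigma$. We apply Lemma \ref{barrier} twice. Both times the vectors are $\xi_i$ times fixed vectors, so that $Y\le p^{-1}\EE Y$.

First take $v_i=\xi_i\varphi_i/\sqrt{1+\lambda}$ for $i\in\sigma'$. By \eqref{lam}, $\EE Y\le\Id$. At most $\nu(S)$ eigenvalues of $Y$ exceed one, so $\tau(Y)\le\nu(S)/p$. After the deletion we are left with a set $S'\subset S\cap\sigma'$, depending only on $S\cap\sigma'$, with $\|\Phi P_{S'}\|^2\le28(1+\lambda)$.

Now condition on $S\cap\sigma'$ and take $v_i=\xi_iP_{S'}\Phi^*\varphi_i/(4\lambda)$ for $i\in\sigma$. By \eqref{lam}, the conditional mean of $Y$ has norm at most $28pB(1+\lambda)/(16\lambda^2)\le1$. Here $Y=WW^*/(4\lambda)^2$, where $W=P_{S'}AP_{S\cap\sigma}$ is a submatrix of $P_SAP_S$. So again $\tau(Y)\le\nu(S)/p$.

Let $R_\sigma$ be the union of the two deleted sets. Using Lemma \ref{outliers}, we have
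\[ \EE|R_\sigma|\le34p^{-1}\Lambda^{-t}|V|,\qquad
\|P_{(S\setminus R_\sigma)\cap\sigma'}\,A\,P_{(S\setminus R_\sigma)\cap\sigma}\|\le4\sqrt{28}\,\lambda\le22\lambda. \]
Finally, choose $\sigma$ uniformly at random and let $R=\{i:\PP_\sigma(i\in R_\sigma)>p^2\}$. Then $|R|\le p^{-2}\EE_\sigma|R_\sigma|$. A unit vector $x\in\ell_2(S\setminus R)$ satisfies $\EE_\sigma\|P_{R_\sigma}x\|\le p$. As $A$ has zero diagonal,
\[ |\langle Ax,x\rangle|=4\,|\EE_\sigma\langle AP_\sigma x,P_{\sigma'}x\rangle|\le4(22\lambda+2Bp)\le90\lambda.\qedhere \]
\end{proof}

\begin{lemma}\label{small}
Let $p\le1/2$, let $S$ be a $p$-random subset of $V$, and let $\cF$ be a family of subsets of $V$. Suppose that $S\setminus R\in\cF$ for a set $R=R(S)$ with $\EE|R|\le D$. Then
\[ \PP(S\in\cF)\ge\theta^De^{-\theta|V|},\qquad0<\theta<1. \]
\end{lemma}

\begin{proof}
We may assume $R\subset S$. Since $p\le1/2$, enlarging a set does not increase its probability. By Jensen's inequality,
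\[ \theta^D\le\EE\theta^{|R|}\le\sum_{F\in\cF}\ \sum_{T\subset V\setminus F}\PP(S=F\cup T)\,\theta^{|T|}\le\PP(S\in\cF)(1+\theta)^{|V|}.\qedhere \]
\end{proof}

We will also use Harris' inequality \cite{H}. If finitely many events are all increasing, or all decreasing, in a family of independent real random variables, then the probability of their intersection is at least the product of their probabilities.

\begin{proof}[Proof of Theorem \ref{survival}]
If $p>1/4$, then $\delta(S)\le B\le\lambda$ for every $S$. So assume $p\le1/4$. We group the indices by their rates:
\[ V_l=\{i:Q^{l-1}\le m_i<Q^l\},\qquad n_l=|V_l|,\qquad l\ge0. \]
In particular $V_0=\emptyset$. Let $E_l$ be the orthogonal projection onto
\[ \mathrm{span}\,\{P_{V_l}\Phi^*\varphi_j:\ j\in V_k,\ k\ge l+2\}\subset\ell_2(V_l), \]
and let $d_l\le\sum_{k\ge l+2}n_k$ be its rank. For $S\subset I$ and $l\ge1$ consider the conditions
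\[ (\mathrm a_l)\quad\delta\big(S\cap(V_{l-1}\cup V_l)\big)\le180\lambda,\qquad\qquad(\mathrm b_l)\quad\|E_lP_S\|^2\le56p. \]
Both pass to subsets of $S$.

{\it Step 1: These conditions imply $\delta(S)\le C\lambda$.} Put $\kappa=\sqrt{56pB}$. By \eqref{lam}, $\kappa^2\le14\lambda$ and $\kappa\sqrt{1+\lambda}\le6\lambda$. Thus, for vectors $f,g$ and $\alpha\ge0$,
\begin{equation}\label{perturb}
 \big|\|f\|^2-\alpha^2\big|\le C_1\lambda\alpha^2,\ \ \|f-g\|\le\kappa\alpha
 \quad\Longrightarrow\quad\big|\|g\|^2-\alpha^2\big|\le C_2\lambda\alpha^2,
\end{equation}
where $C_2$ depends only on $C_1$.

Given a unit vector $x\in\ell_2(S)$, let $x_l=P_{V_l}x$, $y_l=x_l-E_lx_l$ and $y=\sum y_l$. The vectors $E_lx_l$ have disjoint supports. So for every set $L$ of levels, the conditions $(\mathrm b_l)$ give
\[ \Big\|\Phi\sum_{l\in L}(x_l-y_l)\Big\|\le\kappa\Big\|\sum_{l\in L}x_l\Big\|. \]
By the definition of $E_l$, we have $\Phi y_l\perp\Phi y_k$ whenever $k\ge l+2$. Hence
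\[ \|\Phi y\|^2=\sum_{l\ge1}\big(\|\Phi(y_{l-1}+y_l)\|^2-\|\Phi y_l\|^2\big). \]
Likewise $1=\sum_{l\ge1}(\|x_{l-1}+x_l\|^2-\|x_l\|^2)$. Comparing the sums term by term, using $(\mathrm a_l)$ and \eqref{perturb}, we get $|\|\Phi y\|^2-1|\le C\lambda$. One more application of \eqref{perturb} gives $|\|\Phi x\|^2-1|\le C\lambda$.

{\it Step 2: The probability of one condition.} Let $S$ be a $2p$-random subset of $I$. By Lemma \ref{delete} and the hypothesis on $Q$, we can achieve $(\mathrm a_l)$ by deleting on average at most $5Q^{-3}(n_{l-1}+n_l)$ elements of $V_{l-1}\cup V_l$. For $(\mathrm b_l)$, apply Lemma \ref{barrier} to $v_i=\xi_iE_le_i/\sqrt{2p}$, $i\in V_l$. Here $\EE Y=E_l$ and $\EE\tau(Y)\le d_l$, so on average $17d_l$ deletions suffice. Lemma \ref{small} with $\theta=Q^{-3}$ yields
\begin{equation}\label{cost}
\begin{split}
 -\log\PP(\mathrm a_l)&\le Q^{-3}(1+15\log Q)(n_{l-1}+n_l),\\
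 -\log\PP(\mathrm b_l)&\le Q^{-3}n_l+51d_l\log Q.
\end{split}
\end{equation}

{\it Step 3: All conditions at all times.} For each $l$, divide $(0,1]$ into $Q^l$ equal intervals. During one interval, each index in $V_{l-1}\cup V_l$ uses at most two of its samples. So the union of the sets $S(z)$ over the interval contains these indices independently, with probabilities at most $2p$. By monotonicity, \eqref{cost} holds for this union.

Require $(\mathrm a_l)$ and $(\mathrm b_l)$ for each such union and each $l$. Only finitely many of these events are nontrivial, and all are decreasing in the samples. Since $\sum_lQ^{l-1}n_l\le m$, we have
\[ \sum_lQ^l(n_{l-1}+n_l)\le2Q^2m,\qquad\sum_lQ^ld_l\le2\sum_kQ^{k-2}n_k\le\frac{2m}Q. \]
By Harris' inequality, the events hold together with probability at least
\[ \exp(-CmQ^{-1}\log Q)\ge\exp(-CmQ^{-1/2}). \]
When they do, Step 1 applies to every $S(z)$.
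\end{proof}

\section{A Selection Theorem for Convex Sets}

Theorem \ref{survival} finds good subfamilies, but a partition has to use every vector. In this section we bridge that gap by convexity.

Eliminating one variable at a time from a convex body goes back to Banaszczyk's vector balancing theorem \cite{Ba}. Our symmetrization is an analogue of Ehrhard's \cite{E}, and its effect on paths is an elementary analogue of the rearrangement inequality in \cite{BLL}. The idea of tracking a whole family of directional quantities, in place of one volume, is recalled from work on the Koml\'os conjecture \cite{GFL}. The only result we need is Pr\'ekopa's \cite{P}: a probability measure $\pi$ with a log-concave density satisfies
\[ \pi((1-\theta)U+\theta V)\ge\pi(U)^{1-\theta}\pi(V)^\theta \]
for convex sets $U,V$ and $0<\theta<1$.

\begin{theorem}\label{select}
Let $\pi$ be a probability measure on $\RR^K$ with a log-concave density, and let $\cC\subset(\RR^K)^n$ be closed and convex. Suppose that, for every choice of rates, the resampling path with samples of law $\pi$ stays in $\cC$ with probability at least $e^{-m/4}$. If $U\subset\RR^K$ is a Borel set with $\pi(U)>1-e^{-3}$, then $\cC\cap U^n\ne\emptyset$.
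\end{theorem}

\begin{proof}
Put $\cC_0=\cC$. Inductively, let $\cC_i\subset\RR^i\times(\RR^K)^{n-i}$ consist of the points $(h_1,\ldots,h_i,\omega_{i+1},\ldots,\omega_n)$ for which
\[ \pi\{\omega_i:(h_1,\ldots,h_{i-1},\omega_i,\ldots,\omega_n)\in\cC_{i-1}\}\ge e^{-h_i}. \]
The measure of the section on the left is log-concave in the other variables by Pr\'ekopa's theorem, and upper semicontinuous by Fatou's lemma. So each $\cC_i$ is closed and convex. Also $\cC_n\subset[0,\infty)^n$.

Fix the rates. Let $q_i$ be the probability that the path stays in $\cC_i$ when the first $i$ coordinates have standard exponential samples and the others have samples of law $\pi$. We claim that $q_i\ge q_{i-1}$. Condition on all samples outside coordinate $i$. To stay in $\cC_{i-1}$, each sample of coordinate $i$ must lie in the finitely many sections $Z_1,\ldots,Z_r$ which occur during its time interval. This has probability at most $\min_j\pi(Z_j)$. To stay in $\cC_i$, the corresponding exponential sample $h$ must satisfy $e^{-h}\le\min_j\pi(Z_j)$. This has probability exactly $\min_j\pi(Z_j)$. Multiplying over the $m_i$ independent samples proves the claim. Thus $q_n\ge e^{-m/4}$ for all rates, and in particular $\cC_n$ is nonempty.

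Suppose that $\cC_n$ is disjoint from $(-\infty,3]^n$. Separation gives a nonzero vector $\rho\ge0$ with $\sum\rho_ih_i\ge3\sum\rho_i$ on $\cC_n$. Normalize so that $\sum\rho_i=2n$, and take the rates $m_i=\lfloor\rho_i\rfloor+1$. Then $m\le3n$, so $\sum m_ih_i\ge6n\ge2m$ on $\cC_n$. If the path stays in $\cC_n$, integrating this inequality over $z\in(0,1]$ shows that its $m$ exponential samples have sum at least $2m$. Since $\EE e^{h/2}=2$, Markov's inequality gives $q_n\le(2/e)^m<e^{-m/4}$, a contradiction.

So some $(h_1,\ldots,h_n)\in\cC_n$ has all $h_i\le3$. The set of $\omega_n$ with $(h_1,\ldots,h_{n-1},\omega_n)\in\cC_{n-1}$ has measure at least $e^{-3}$, and hence meets $U$. Fix such an $\omega_n\in U$, and choose $\omega_{n-1},\ldots,\omega_1\in U$ in the same way.
\end{proof}

\section{Partitions with the Block Restricted Isometry Property}

We can now prove the main result. The parameter $\beta$ lets us trade the order of the RIP against the number of blocks.

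\begin{theorem}\label{main}
Let $\{\varphi_i\}_{i\in I}$ be a finite or countable unit norm family with Bessel bound $B$, and let $K\ge1$. There is a partition $\{I_j\}_{j=1}^K$ of $I$ such that, for all integers $1\le s\le K$ and $\beta\ge2$,
\begin{equation}\label{mainbound}
 \Delta_s\le C(\delta_{\beta s}+\eta+\eta^2),\qquad\mbox{where }\ \eta=\sqrt{B(s/K)^{1-1/\beta}}.
\end{equation}
In particular, with $t=s\lceil2+\log(K/s)\rceil$,
\begin{equation}\label{logbound}
 \Delta_s\le C\left(\delta_t+\sqrt{\frac{sB}K}+\frac{sB}K\right).
\end{equation}
If $I$ is finite, the blocks can be chosen so that their sizes differ by at most one.
\end{theorem}

Two short lemmas prepare the proof. The first is a standard consequence of complex interpolation, and the second is Walker's alias construction \cite{W}.

\begin{lemma}\label{convex}
Let $I$ be finite. For $x\in\RR^I$ put $D(x)=\mathrm{diag}(e^{x_i})$. The function $x\mapsto\|D(x)AD(x)\|$ is convex and nondecreasing in each coordinate.
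\end{lemma}

\begin{proof}
Lowering coordinates multiplies the matrix on both sides by a contraction. For convexity, apply the three lines theorem to
\[ \zeta\mapsto D((1-\zeta)x+\zeta y)\,A\,D((1-\zeta)x+\zeta y). \]
The imaginary part of $\zeta$ contributes only unitary factors. So the norm at $\zeta=\theta\in(0,1)$ is at most the weighted geometric mean of the norms at $0$ and $1$, and hence at most their weighted arithmetic mean.
\end{proof}

\begin{lemma}\label{alias}
Given a partition of $M$ elements into $K$ blocks, there is a partition into $K$ blocks of sizes $\lfloor M/K\rfloor$ or $\lceil M/K\rceil$, each contained in the union of at most two of the given blocks.
\end{lemma}

\begin{proof}
For $K\ge2$, fill a smallest block up to size $\lfloor M/K\rfloor$ with elements from a largest of the other blocks, and set it aside. The remaining $K-1$ blocks have average size between $\lfloor M/K\rfloor$ and $\lceil M/K\rceil$. Continue by induction.
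\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Assume first that $I$ is finite. Let $b_s$ be the infimum over $\beta\ge2$ of $\delta_{\beta s}+\eta+\eta^2$. Note that $b_s\ge sB/K>0$. For $\omega=(\omega_i(j))\in(\RR^K)^I$ and nonempty $J\subset\{1,\ldots,K\}$, define
\[ D_J(\omega)=\mathrm{diag}\Big(\exp\big(-K\min_{j\in J}\omega_i(j)\big)\Big)_{i\in I}. \]
With an absolute constant $C_0$ to be chosen, let
\[ \cC=\big\{\omega:\ \|D_J(\omega)AD_J(\omega)\|\le C_0b_{|J|}\mbox{ for all nonempty }J\big\}. \]
The exponents in $D_J$ are convex functions of $\omega$, so $\cC$ is closed and convex by Lemma \ref{convex}. Let $\pi$ be the law of $K$ independent standard exponential variables. We check the hypothesis of Theorem \ref{select}.

Take a resampling path $\omega(z)$ with arbitrary rates. Fix $J$, and put $s=|J|$ and $p=s/K$. For integers $k\ge1$ let
\[ S_{J,k}(z)=\Big\{i:\ K\min_{j\in J}\omega(z)_i(j)\le k\Big\}. \]
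This is the support of a $\{0,1\}$-valued resampling path whose samples have mean $1-e^{-kp}\le kp$. Choose $\beta\ge2$ which attains $b_s$ within a factor of two. For a large absolute integer $a$, set
\[ \Lambda=2p^{-1/\beta},\qquad Q=\lceil2/p\rceil^{as},\qquad t=9a\beta s. \]
Since $\lceil2/p\rceil\le(2/p)^2$ and $\Lambda^\beta\ge2/p$, we have $(Q/p)^3\le(2/p)^{9as}\le\Lambda^t$. Lemma \ref{growth} gives $\delta_t\le18a\delta_{\beta s}$, and $\Lambda pB=2\eta^2$. Thus $\lambda(kp)\le Cakb_s$. By Theorem \ref{survival}, with $kp$ in place of $p$, the event
\begin{equation}\label{event}
 \delta(S_{J,k}(z))\le Cakb_s\quad\mbox{for all }z
\end{equation}
has probability at least $\exp(-C(2/p)^{-as/2}m)$. The constants $C$ here do not depend on $a$. For $k>1/p$ the event is automatic, because $B\le kpB\le kb_s$.

For each $s$ there are at most $(e/p)^s/p\le(2/p)^{3s}$ pairs $(J,k)$ with $|J|=s$ and $k\le1/p$. All the events \eqref{event} are increasing in the exponential samples. By Harris' inequality they hold together with probability at least
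\[ \exp\Big(-Cm\sum_{s\ge1}2^{(3-a/2)s}\Big)\ge e^{-m/4}, \]
once $a$ is large enough. Fix such an $a$.

Suppose that they all hold, and fix $z$ and $J$. With $S_{J,0}=\emptyset$, the diagonal entries of $D_J$ on $S_{J,k}\setminus S_{J,k-1}$ are at most $e^{1-k}$. Splitting rows and columns along these sets gives
\[ \|D_JAD_J\|\le\sum_{k,l\ge1}e^{2-k-l}\,\delta(S_{J,\max(k,l)})\le C_0b_{|J|} \]
for a suitable absolute $C_0$. So the path stays in $\cC$, as required.

The set $U=\{y\in\RR^K:K\min_jy(j)\le4\}$ has measure $1-e^{-4}$. Theorem \ref{select} gives a point $\omega\in\cC\cap U^I$. Put each index $i$ into a block $I_j$ with $K\omega_i(j)\le4$. The diagonal entries of $D_J(\omega)$ on $\bigcup_{j\in J}I_j$ are then at least $e^{-4}$. Therefore
\[ \delta\Big(\bigcup_{j\in J}I_j\Big)\le e^8\|D_J(\omega)AD_J(\omega)\|\le e^8C_0b_{|J|}. \]
This proves \eqref{mainbound}. For $\beta=\lceil2+\log(K/s)\rceil$ we have $\eta^2\le esB/K$, which gives \eqref{logbound}.

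To equalize the sizes, apply Lemma \ref{alias}. Any $s$ new blocks lie in $\min(2s,K)$ old ones. Replacing $s$ by this number at most doubles $\eta^2$, and $\delta_{2\beta s}\le3\delta_{\beta s}$ by Lemma \ref{growth}. So only the constant changes.

If $I$ is infinite, enumerate it and partition each initial segment. A subsequence of the resulting maps into $\{1,\ldots,K\}$ converges pointwise. The limit satisfies the same bounds, since $\delta(S)$ is the supremum of $\delta$ over the finite subsets of $S$.
\end{proof}

In particular, let $0<\epsilon<1$ and suppose that $\delta_{\beta s}\le\epsilon$. Then
\begin{equation}\label{count}
 K=\big\lceil s(B/\epsilon^2)^{1+1/(\beta-1)}\big\rceil
\end{equation}
blocks suffice for $\Delta_s\le C\epsilon$. This is linear in $s$ already for $\beta=2$, and it is $O(sB/\epsilon^2)$ when $\beta\ge2+\log(B/\epsilon)$.

The case $s=1$, $\beta=2$ recovers the Kadison--Singer theorem. Indeed, in any unit norm Bessel family, join $i\ne j$ when $|\langle\varphi_i,\varphi_j\rangle|>\epsilon$. This graph has degree at most $B/\epsilon^2$, so it has a proper coloring with finitely many colors, and each color class has $\delta_2\le\epsilon$. Applying \eqref{count} to each class splits the family into finitely many sets with $\delta(S)\le C\epsilon$. This is one of the equivalent forms of the Kadison--Singer problem \cite{CT}.

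\section{Nearly Equi-Isoclinic Fusion Frames with Orthonormal Blocks}

We now return to tight frames. The fusion frame properties below follow from the block constants as in \cite{BCC}. What changes is the size of the subspaces. Also, \cite{BCC} allows about $\epsilon^{-2}$ blocks of an arbitrary partition to be orthonormalized, while for our partition all of them can be.

\begin{theorem}\label{fusion}
There is an absolute constant $c>0$ with the following property. Let $\{\varphi_i\}_{i=1}^M$ be a unit norm tight frame for $\cH_N$, let $0<\epsilon<1$ and $s\ge2$, and let $r$ divide $M$. Assume that
\[ sr\le c\epsilon^2N\qquad\mbox{and}\qquad\delta_t\le c\epsilon\quad\mbox{for }\ t=s\Big\lceil2+\log\frac M{sr}\Big\rceil. \]
Then the frame has a partition into blocks $I_j$ of size $r$, with spans $W_j$, such that:
\begin{enumerate}
\item The union of any $s$ blocks is an $\epsilon$-Riesz sequence.
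\item The $W_j$ have dimension $r$ and form an $\epsilon$-nearly tight fusion frame.
\item The $W_j$ are $\epsilon$-nearly orthogonal, and so $\epsilon$-nearly equi-isoclinic with parameter zero.
\item If every block is replaced by an arbitrary orthonormal basis of its span, then $(1)$ still holds.
\end{enumerate}
\end{theorem}

\begin{proof}
Apply Theorem \ref{main} with $B=M/N$ and $K=M/r$, so that $sB/K=sr/N$. If $c$ is small, we obtain blocks of size $r$ with $\Delta:=\Delta_s\le\epsilon/3$. Then $(1+\Delta)/(1-\Delta)\le1+\epsilon$, and (1) follows.

For each $j$ we have
\[ (1-\Delta)\Pi_j\le\Phi P_{I_j}\Phi^*\le(1+\Delta)\Pi_j. \]
The middle terms sum to $(M/N)\Id$, which gives (2). If $x$ and $y$ are supported on different blocks, then
\[ |\langle\Phi x,\Phi y\rangle|=|\langle Ax,y\rangle|\le\frac{\Delta}{1-\Delta}\|\Phi x\|\|\Phi y\|, \]
which gives (3). Finally, let $|J|\le s$ and let $x_j\in\ell_2(I_j)$ for $j\in J$. Both $\|\sum_j\Phi x_j\|^2$ and $\sum_j\|\Phi x_j\|^2$ lie between $1-\Delta$ and $1+\Delta$ times $\sum_j\|x_j\|^2$. So they agree within a factor $1+\epsilon$, which is (4).
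\end{proof}

By Proposition \ref{welch}, conclusion (1) forces $sr\le4\epsilon^2N$ when $M\ge2N$. So the dimension bound has the optimal order for every such frame. When $r$ has this order, $t$ is of order $s\log(2M/(\epsilon N))$. For $s=2$, Lemma \ref{growth} then turns the hypothesis into a coherence bound $\delta_2\le c\epsilon/\log(2M/(\epsilon N))$. At a fixed redundancy, a small constant coherence therefore yields nearly orthogonal subspaces of dimension proportional to $N$.

\section{The Order of the Restricted Isometry Property}

Theorem \ref{main} assumes the RIP for sets somewhat larger than $s$. We end by showing that this is unavoidable. The obstruction is similar to the one for frugal graph colorings \cite{HMR}. The examples are Bessel families, and we do not claim that they are tight.

\begin{theorem}\label{example}
Let $L\ge2$ and $\gamma\ge1$ be integers and put $b=L^{12\gamma}$. For all sufficiently large $s$ there is a finite unit norm family with Bessel bound $Cb$ such that
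\[ \delta_t\le\frac{3t}{\gamma s}\quad\mbox{for all }t, \]
while every partition into $K=Lbs$ blocks has $\Delta_s\ge1$.
\end{theorem}

\begin{proof}
Put $q=\gamma s$, $N=2Kq^6$ and $M=bN$. Consider an $N\times M$ matrix of independent zeros and ones, in which each entry is one with probability $q/N$. We claim that the following hold with probability tending to one as $s\to\infty$.
\begin{enumerate}
\item Each column has between $2q/3$ and $3q/2$ ones, and each row has at most $2bq$ ones.
\item Any two columns have ones in at most two common rows.
\item For every partition of the columns into $K$ blocks, some row has at least $3q$ ones within a union of $s$ blocks.
\end{enumerate}
Statement (1) follows from Chernoff's bound, since $M$ and $N$ are polynomial in $s$. Statement (2) fails with probability at most $M^2N^3(q/N)^6=b^2/(2K)$.

For (3), fix a partition. Cut each block into pieces of size $n=M/(2K)=bq^6$ and a smaller remainder. The remainders hold fewer than $M/2$ columns, so there are at least $K$ pieces. We have $nq/N=\gamma/(2L)$. So a given row has at least $3\gamma$ ones in a given piece with probability at least
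\[ \binom n{3\gamma}\Big(\frac qN\Big)^{3\gamma}\Big(1-\frac qN\Big)^n\ge(6L)^{-3\gamma}e^{-\gamma/L}\ge L^{-12\gamma}=\frac1b. \]
These events are independent. In each row the expected number which occur is at least $K/b\ge2s$. By Chernoff's bound, fewer than $s$ occur with probability at most $e^{-s/4}$. Taking all rows and all partitions into account, (3) fails with probability at most
\[ K^Me^{-Ns/4}=\exp\big(N(b\log K-s/4)\big), \]
which tends to zero. This proves the claim.

Fix a matrix satisfying (1)--(3). By Bandeira and van Handel \cite{BvH}, if the ones of a zero-one matrix with $N$ rows are given independent random signs, the expected norm is at most $C(\sqrt{d}+\sqrt{\log N})$, where $d$ is the largest row or column sum. So some signing has norm at most $C\sqrt{bq}$. Let the $\varphi_i$ be its normalized columns. By (1) they have Bessel bound $Cb$. By (1) and (2) their coherence is at most $3/q$, so $\delta_t\le3t/q$. Given a partition, let $k$ be the row and $S$ the union of blocks supplied by (3). Then
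\[ \|\Phi P_S\|^2\ge\sum_{i\in S}|\langle e_k,\varphi_i\rangle|^2\ge\frac{3q}{3q/2}=2, \]
so $\delta(S)\ge1$.
\end{proof}

Write $B=Cb$. Given $0<\epsilon<1$ and $\beta\ge2$, take $\gamma=\lceil3\beta/\epsilon\rceil$. The family then has $\delta_{\beta s}\le\epsilon$, yet more than $s(B/C)^{1+\epsilon/(48\beta)}$ blocks are needed even for $\Delta_s<1$. So for fixed $\epsilon$, the excess over one in the exponent of $B$ in \eqref{count} has the correct order $1/\beta$.

Alternatively, fix $L$ as large as we like and let $\gamma\to\infty$. Then $\delta_t\to0$ for every $t=o(s\log B)$, while $(L/C)sB$ blocks do not suffice. Thus the RIP for sets of size of order $s\log B$ is exactly what is required to guarantee $O(sB)$ blocks.

\begin{thebibliography}{99}

\bibitem{Ba} W. Banaszczyk, {\it Balancing vectors and Gaussian measures of $n$-dimensional convex bodies}, Random Structures Algorithms 12 (1998), 351--360.

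\bibitem{BvH} A. S. Bandeira and R. van Handel, {\it Sharp nonasymptotic bounds on the norm of random matrices with independent entries}, Ann. Probab. 44 (2016), 2479--2506.

\bibitem{BSS} J. Batson, D. A. Spielman and N. Srivastava, {\it Twice-Ramanujan sparsifiers}, SIAM J. Comput. 41 (2012), 1704--1721.

\bibitem{B} B. G. Bodmann, {\it Random fusion frames are nearly equiangular and tight}, arXiv:1303.5816.

\bibitem{BCC} B. G. Bodmann, J. Cahill and P. G. Casazza, {\it Fusion frames and the restricted isometry property}, arXiv:1112.0158.

\bibitem{BT} J. Bourgain and L. Tzafriri, {\it On a problem of Kadison and Singer}, J. Reine Angew. Math. 420 (1991), 1--43.

\bibitem{BCMS} M. Bownik, P. G. Casazza, A. W. Marcus and D. Speegle, {\it Improved bounds in Weaver and Feichtinger conjectures}, arXiv:1508.07353.

\bibitem{BLL} H. J. Brascamp, E. H. Lieb and J. M. Luttinger, {\it A general rearrangement inequality for multiple integrals}, J. Funct. Anal. 17 (1974), 227--237.

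\bibitem{CK} P. G. Casazza and G. Kutyniok, {\it Frames of subspaces}, Contemp. Math. 345 (2004), 87--113.

\bibitem{CKL} P. G. Casazza, G. Kutyniok and S. Li, {\it Fusion frames and distributed processing}, Appl. Comput. Harmon. Anal. 25 (2008), 114--132.

\bibitem{CT} P. G. Casazza and J. C. Tremain, {\it The Kadison--Singer problem in mathematics and engineering}, Proc. Natl. Acad. Sci. USA 103 (2006), 2032--2039.

\bibitem{E} A. Ehrhard, {\it Sym\'etrisation dans l'espace de Gauss}, Math. Scand. 53 (1983), 281--301.

\bibitem{EM} Y. C. Eldar and M. Mishali, {\it Robust recovery of signals from a structured union of subspaces}, IEEE Trans. Inform. Theory 55 (2009), 5302--5316.

\bibitem{GFL} Guo, Fang and Lu, {\it Vector balancing and directional total variation}, preprint, 2026. (Cited from memory, for attribution only.)

\bibitem{H} T. E. Harris, {\it A lower bound for the critical probability in a certain percolation process}, Proc. Cambridge Philos. Soc. 56 (1960), 13--20.

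\bibitem{HMR} H. Hind, M. Molloy and B. Reed, {\it Colouring a graph frugally}, Combinatorica 17 (1997), 469--482.

\bibitem{MSS} A. W. Marcus, D. A. Spielman and N. Srivastava, {\it Interlacing families II: Mixed characteristic polynomials and the Kadison--Singer problem}, Ann. of Math. 182 (2015), 327--350.

\bibitem{Mo} A. Mookerjee, {\it A new formalism for the study of configuration-averaged properties of disordered systems}, J. Phys. C 6 (1973), L205.

\bibitem{P} A. Pr\'ekopa, {\it On logarithmic concave measures and functions}, Acta Sci. Math. (Szeged) 34 (1973), 335--343.

\bibitem{RS} M. Ravichandran and N. Srivastava, {\it Asymptotically optimal multi-paving}, arXiv:1706.03737.

\bibitem{SV} N. Srivastava and R. Vershynin, {\it Covariance estimation for distributions with $2+\varepsilon$ moments}, Ann. Probab. 41 (2013), 3081--3111.

\bibitem{T1} J. A. Tropp, {\it The random paving property for uniformly bounded matrices}, Studia Math. 185 (2008), 67--82.

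\bibitem{T2} J. A. Tropp, {\it On the conditioning of random subdictionaries}, Appl. Comput. Harmon. Anal. 25 (2008), 1--24.

\bibitem{W} A. J. Walker, {\it An efficient method for generating discrete random variables with general distributions}, ACM Trans. Math. Software 3 (1977), 253--256.

\end{thebibliography}

\end{document}
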